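# DISTRIBUTED ESTIMATION VIA ANONYMOUS CROWD WORK: POOLING SYMMETRIC UNIMODAL WORKERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Independent workers of different qualities each decide whether to report a noisy measurement of a real parameter. The platform knows the workers' noise laws but not who sent which report, so its likelihood is a matrix permanent. We show that when every noise law is symmetric and unimodal, such a crowd is essentially as informative as an i.i.d. sample from its pooled noise density. First, for crowds of any size, an explicit functional of the pooled density gives the minimax error at constant confidence, up to universal constant factors in the crowd size. Second, if the average density is bounded below and Lipschitz at the origin, the two experiments are asymptotically equivalent in Le Cam's sense. If, in addition, all workers report and the noise is uniformly bounded, the ratio of their minimax mean-squared errors tends to one. Both results rest on a nonasymptotic inequality that replaces a ratio of permanents by a product.

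***Index Terms***— anonymity, asymptotic equivalence, crowdsourcing, distributed estimation, permanents

## 1. INTRODUCTION

An organizer who collects unsigned guesses may know how many came from experts, yet be unable to say which ones. Song, Phua and Varshney [1] studied this *joint population model* with two levels of uniform noise, as part of a theory of paying crowdworkers. They expressed the laws of the order statistics as permanents and evaluated the best linear estimator numerically, finding that more experts can mean more error. The accuracy attainable by unrestricted estimators, which is what a payment ultimately buys, was left open.

The natural simplification is to pretend that the reports are i.i.d. from the average noise density. This can be badly wrong. If half the workers add positive half-normal noise and half add negative half-normal noise, the average density is Gaussian and suggests error $n^{-1/2}$. The sample median in fact has error $O(1/n)$.

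This paper shows that the simplification is valid for symmetric unimodal workers, who may all have different shapes, scales and acceptance probabilities. It holds up to constants in the crowd size without further assumptions (Theorem 1). It is asymptotically exact under a condition on the pooled density at the origin (Theorem 2), which covers the model of [1].

Han and Niles-Weed [2] and Liang and Han [3] bound the divergence between a shuffled sample and its i.i.d. counterpart. That divergence need not be small, so we compare likelihood ratios instead. Related comparisons appear in compound decision theory [4], and error exponents for anonymous detection are found in [5].

For Gaussian workers with unknown variances, worst-case rates are known up to logarithms [6, 7]. Han, Shetty and Shkrob [8] give an upper bound for each list of variances. They compare it with the two-point lower bound for i.i.d. sampling, and conjecture that the comparison remains valid for a fixed list. Theorem 1 gives that lower bound for all symmetric unimodal crowds.

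For i.i.d. samples from a known unimodal density, the two-point bound is attained up to a logarithm in the sample size [9]. For symmetric log-concave densities it is attained up to constants, even adaptively [10]. We know of no earlier equivalence theorem for shuffled location models.

## 2. RANDOM NUMBER OF ANONYMOUS WORKERS

A *crowd* $W$ is a finite set of independent workers. Worker $i$ either declines or reports $\theta$ plus noise. Let $p_i$ be the noise density multiplied by the acceptance probability; both may depend on the payment offered. Throughout, $p_i$ is symmetric, and is nonincreasing and right-continuous on $(0,\infty)$. The platform knows the $p_i$ and sees the reports $X_j$ in uniformly random order.

The *pooled density* is $F=\sum_i p_i$. One crowd with the same pooled density consists of $n\ge\int F$ identical workers with $p_i=F/n$. We call it the i.i.d. crowd.

By Khinchin's theorem [11], worker $i$ may be regarded as drawing a width $A_i$ and then adding noise uniform on $(-A_i,A_i)$:
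$$p_i(x)=\mathbb E\big[\mathbf 1\{|x|<A_i\}/(2A_i)\big].$$
Workers who decline contribute zero here and are ignored in all counts. The vector $A$ records all widths and refusals.

The letters $c,C$ denote positive universal constants, which may change from line to line, and $0/0=0$. Put
$$\Delta(f,t)=\int\big(\sqrt{f(x)}-\sqrt{f(x-t)}\big)^2dx,\qquad N(r)=\int_{-r}^rF.$$
At scale $\ell$, cut $F$ at the height $b_\ell=F(3\ell)$ and let $H_\ell=\min(F,b_\ell)$. Define
$$D(\ell)=\Delta(H_\ell,\ell),\qquad S_\ell(r)=\frac{(N(r)-2rb_\ell)^2}{N(r)}\quad(r\le\ell).$$
Here $D$ measures the information in the flanks of $F$. The quantity $S_\ell(r)$ is the squared signal-to-noise ratio of the central cluster of radius $r$. Set
$$I(\ell)=D(\ell)+\sup_{m\ge1}\frac1m\sum_{k=0}^{m-1}S_\ell(2^{-k}\ell),\qquad r_F(\lambda)=\sup\{\ell:I(\ell)\le\lambda\}.$$

**Theorem 1** *For every crowd and every $\lambda>0$:*

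*(a) Some estimator depending only on $F$ and $\lambda$ satisfies $\mathbb P_\theta(|\hat\theta-\theta|>r_F(\lambda))\le Ce^{-c\lambda}$ for all $\theta$.*

*(b) If $\ell<r_F(\lambda)$, every estimator satisfies $\inf_\theta\mathbb P_\theta(|\hat\theta-\theta|\le\ell)\le C\lambda^c$, even if it is also given $A$.*

Let $\mathsf{err}(W)$ be the infimum of the errors that can be guaranteed with probability $0.9$ for all $\theta$. Theorem 1 gives
$$r_F(c)\le\mathsf{err}(W)\le r_F(C).$$
The index $I$ is homogeneous of degree one in $F$. Hence $\mathsf{err}(W')\le\mathsf{err}(W)$ whenever the pooled density of $W'$ is a sufficiently large universal multiple of that of $W$. Either crowd may be the i.i.d. one. Lemma 1(i) below also gives the two-point bound
$$\mathsf{err}(W)\ge\sup\{t:\Delta(F,t)\le c\}.$$

The *Le Cam distance* between two crowds is the infimum of those $\varepsilon$ for which each crowd's data can be turned into the other's by a Markov kernel, with total variation error at most $\varepsilon$ for every $\theta\in\mathbb R$.

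**Theorem 2** *Fix $\kappa$. For each $n$, let $W_n$ and $W_n'$ be crowds with a common pooled density $F=F_n$ satisfying*
$$\int F\le n,\qquad F(0)\ge n/\kappa,\qquad F(0)-F(x)\le\kappa n|x|\quad\text{for all }x.\tag{1}$$
*Then their Le Cam distance tends to zero. If, in addition, all workers report and all noises are bounded by $\kappa$, the ratio of their minimax mean-squared errors (MSEs) tends to one.*

The density $F_n/n$ may vary with $n$ and may have jumps and arbitrary tails. Any $n$ uniform workers with widths in $[1/2,1]$ satisfy (1) with $\kappa=2$, whatever the number of quality levels.

Some condition at the origin is necessary. Two nearly exact workers among $n-2$ standard Gaussian ones reveal $\theta$ almost exactly. The corresponding i.i.d. sample contains no such report with probability tending to $e^{-2}$.

## 3. FROM PERMANENTS TO PRODUCTS

Fix $t>0$. Let $P_\pm$ be the joint law of $A$ and the shuffled reports when $\theta=\pm t$. By symmetry, $A$ and the magnitudes $|X_j|$ have the same joint law under $P_+$ and $P_-$.

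Define $Q_\pm$ by keeping this law and drawing the signs independently. A report of magnitude $x$ is positive with odds $F(x\mp t):F(x\pm t)$. Thus
$$\frac{dQ_-}{dQ_+}=\prod_j\frac{F(X_j+t)}{F(X_j-t)}.$$
Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and put
$$U(x)=F(x-t)-F(x+t),\qquad\Gamma(t)=\int_0^\infty\frac{U(x)}{1+|x-t|F(x-t)}\,dx.$$

**Theorem 3** *For every crowd, $h^2(P_\pm,Q_\pm)\le C\,\Gamma(t)$. Consequently,*
$$\mathrm{TV}(P_+,P_-)\le C\sqrt{\Gamma(t)}+\sqrt{\Delta(F,2t)}.\tag{2}$$

*Proof.* By reflection it suffices to treat $P_+$.

*Step 1: flipping one sign.* Given $A$, call an assignment of reports to workers feasible if each report is closer to $t$ than its worker's width. The likelihood is proportional to the number of feasible assignments, and the posterior on them is uniform.

Tag a report at $x>0$, and put $\rho=|x-t|$ and $\rho'=x+t$. Moving this report to $-x$ multiplies the likelihood by the posterior probability $\xi$ that its author has width greater than $\rho'$. Under $Q_+$, the same move multiplies the probability by $\bar\xi=F(\rho')/F(\rho)$.

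Condition on $A$ and the magnitudes, and let $g=\sqrt{dP_+/dQ_+}$. This is well defined, because $\bar\xi=0$ forces $\xi=0$ almost surely. Since $\mathbb E_{Q_+}g^2=1$, the conditional squared Hellinger distance is
$$2(1-\mathbb E_{Q_+}g)\le2\operatorname{Var}_{Q_+}g.$$
Apply the Efron–Stein inequality [12] to the independent signs. Consider two sign vectors differing only at the tagged report. Their masses are $(u,\xi u)$ under $P_+$ and $(v,\bar\xi v)$ under $Q_+$, so they contribute $u(\sqrt\xi-\sqrt{\bar\xi})^2/(1+\bar\xi)$ to the variance bound. Summing and averaging gives
$$h^2(P_+,Q_+)\le2\int_0^\infty F(x-t)\,\mathbb E_x\big(\sqrt\xi-\sqrt{\bar\xi}\big)^2dx.\tag{3}$$
Under $\mathbb E_x$, the tagged author is worker $k$ with probability $p_k(\rho)/F(\rho)$. Its width is drawn conditionally on its report, and the other workers behave as usual.

Let $Y$ indicate that the tagged author's width exceeds $\rho'$. Then $\xi$ is the conditional expectation of $Y$ given $A$ and the reports, and $\mathbb E_xY=\bar\xi$. For $0<\bar\xi<1$,
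$$\operatorname{Var}_x\xi=\operatorname{Cov}_x(Y,\xi)=\bar\xi(1-\bar\xi)\,G,\qquad G=\mathbb E_x[\xi\mid Y=1]-\mathbb E_x[\xi\mid Y=0].$$
Since $(\sqrt\xi-\sqrt{\bar\xi})^2\le(\xi-\bar\xi)^2/\bar\xi$, the integrand in (3) is at most $U(x)G$. It vanishes when $\bar\xi\in\{0,1\}$. It remains to prove $G\le C/(1+\rho F(\rho))$.

*Step 2: one worker has little influence on $\xi$.* We use the classical sequential description of permutations with nested restrictions [13]. Let $R_i$ be the distance from worker $i$'s report to $t$, and sweep a radius upward from zero. At radius $R_i$, that report joins a queue. At radius $A_i$, a uniformly chosen report leaves the queue and is assigned to worker $i$. Ties are broken by index.

The queue size $K_i$ just before worker $i$ is served does not depend on earlier choices. The procedure therefore generates a uniform feasible assignment, and
$$\xi=\prod_{i:\,\rho<A_i\le\rho'}(1-1/K_i).$$
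This formula defines $\xi$ for any configuration of pairs $(R_i,A_i)$. The queue size at radius $\rho$ is $K=\#\{i:R_i\le\rho<A_i\}$. The expected number of these $K$ reports still waiting at radius $\rho'$ is $K\xi$.

Add one worker to a configuration, and use primes for the enlarged one. We claim that $|K'\xi'-K\xi|\le1$. During the sweep, let $y$ and $y+d$ be the two expected numbers of original reports still waiting. Initially $d=K'-K\in\{0,1\}$.

While the enlarged queue is longer by one, serving worker $i$ replaces $d$ by
$$\frac{K_i}{K_i+1}\,d+\frac{y}{K_i(K_i+1)}.$$
This lies in $[0,1]$ because $y\le K_i$. Serving the added worker lowers $d$ by at most one. While the queue sizes agree, each service multiplies $d$ by a number in $[0,1]$. The claim follows, and hence
$$|\xi'-\xi|\le2/K'\qquad\text{when }K'\ge1.\tag{4}$$

*Step 3: coupling.* Draw an author $k$ conditionally on $Y=1$ and an author $k'$ conditionally on $Y=0$. Give all other workers the same outcomes in both scenarios. Let $Z$ count those other workers with $R_i\le\rho<A_i$.

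Each scenario is obtained from the common configuration by adding the tagged author and then at most one more worker. By (4), the two values of $\xi$ differ by at most $8/(1+Z)$.

Given $k$ and $k'$, the variable $Z$ is a sum of independent Bernoulli variables with mean at least $2\rho F(\rho)-2$. Every such sum satisfies
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb Ez^Z\,dz\le\min\{1,1/\mathbb EZ\}.\tag{5}$$
This proves the bound on $G$.

Finally, subadditivity of $h^2$ over the independent signs gives $h^2(Q_+,Q_-)\le\Delta(F,2t)$. The triangle inequality gives (2). ∎

We will bound $\Gamma$ using the following inequality, valid for all $\tau,\beta>0$:
$$\int_\tau^\infty\frac{F(\rho)-F(\rho+2t)}{1+\rho F(\rho)}\,d\rho\le2t\beta+2\sqrt{\frac{\Delta(F,2t)}{\tau\beta}}.\tag{6}$$
On the set $\{F\le\beta\}$, the numerator integrates to at most $2t\beta$. Elsewhere the integrand is at most $2(\sqrt{F(\rho)}-\sqrt{F(\rho+2t)})/(\rho\sqrt\beta)$, and Cauchy–Schwarz applies.

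## 4. CROWDS OF ANY SIZE

This section proves Theorem 1.

### 4.1. Properties of the Index

The function $\sqrt{\Delta(f,\cdot)}$ is subadditive, and capping $f$ at a constant cannot increase $\Delta$. For symmetric unimodal $f$,
$$\Delta(f,t)\ge2\int_0^\infty\big(\sqrt{f(y)}-\sqrt{f(y+t)}\big)^2dy,$$
with equality if $f$ is constant on $(-t,t)$.

Suppose $f$ is constant on $(-a,a)$. Then $\Delta(f,t)$ is nondecreasing on $[0,a]$. Splitting an increment of $\sqrt f$ into $q$ nonnegative increments also shows that
$$\Delta(f,qt)\ge q\,\Delta(f,t)\qquad(q\in\mathbb N,\ qt\le a).\tag{7}$$

**Lemma 1** *The following hold.*

*(i) $I(\ell)\le37\Delta(F,\ell)$.*

*(ii) $I(2\ell)\le CI(\ell)$.*

*(iii) If $L/\ell\in\mathbb N$, then $D(\ell)\le2(\ell/L)D(L)+2S_L(\ell)$.*

*Proof.* For $N\ge\nu$, the ratio $(N-\nu)^2/N$ lies between $(\sqrt N-\sqrt\nu)^2$ and four times that quantity.

(i) We have $D(\ell)\le\Delta(F,\ell)$ and
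$$S_\ell(r)\le4\int_{-r}^r(\sqrt F-\sqrt{b_\ell})^2\le4\Delta(F,3\ell)\le36\Delta(F,\ell).$$

(ii) First, $D(2\ell)\le\Delta(H_\ell,2\ell)\le4D(\ell)$. For $r\le\ell$,
$$S_{2\ell}(r)\le2S_\ell(r)+16\ell(\sqrt{b_\ell}-\sqrt{b_{2\ell}})^2,$$
and $\ell(\sqrt{b_\ell}-\sqrt{b_{2\ell}})^2\le\Delta(H_\ell,6\ell)\le36D(\ell)$. Finally, $S_{2\ell}(2\ell)\le2S_{2\ell}(\ell)$ because $N(r)/r$ is nonincreasing.

(iii) The function $g=\sqrt{H_\ell}-\sqrt{H_L}$ is nonnegative, nonincreasing on $[0,\infty)$, and constant on $[0,3\ell]$. Hence
$$\int_0^\infty(g(y)-g(y+\ell))^2dy\le\int_0^\infty\big(g(y)^2-g(y+\ell)^2\big)dy=\ell g(0)^2\le\tfrac12S_L(\ell).$$
So $D(\ell)\le2\Delta(H_L,\ell)+2S_L(\ell)$. Now apply (7). ∎

### 4.2. Achievability

We combine two-sided tests in the manner of Le Cam and Birgé [14]. One of the tests is a multiscale scan, as in [15]. Independence and $1+y\le e^y$ give
$$\mathbb E_\theta\exp\sum_j\psi(X_j)\le\exp\int F(x-\theta)\big(e^{\psi(x)}-1\big)dx.\tag{8}$$

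We may assume that $\lambda$ is large and $r_F(\lambda)<\infty$. Lemma 1(i) shows that $r_F(\lambda)>0$. Let $\ell_0=1.6\,r_F(\lambda)$ and $\ell_j=2^j\ell_0$ for $j\in\mathbb Z$. Then $I(\ell_j)>\lambda$ for all $j\ge0$.

*Information accumulates across scales.* For each $j\ge0$ there is $m\ge j+1$ such that
$$D(\ell_j)+\sum_{k<m}S_{\ell_j}(2^{-k}\ell_j)\ge\lambda m/8.\tag{9}$$
To see this, start at index $i=j$. Either $D(\ell_i)>\lambda/2$, or $S_{\ell_i}$ averages more than $\lambda/2$ over a block of consecutive scales whose largest is $\ell_i$. Remove the single index or the block, and repeat until index $0$ has been removed. Let $m$ be the number of indices removed.

Since $S_{\ell_i}\le S_{\ell_j}$,
$$\lambda m/2\le\sum_{i=0}^jD(\ell_i)+\sum_{k<m}S_{\ell_j}(2^{-k}\ell_j).$$
Lemma 1(iii) now gives (9).

Fix $\ell=\ell_j$ and a point $g$, which we translate to $0$. We test $\theta\in[2\ell,6\ell]$ ("right") against $\theta\in[-6\ell,-2\ell]$ ("left"). At least one term in (9) is at least $\lambda m/16$, and we choose the test accordingly.

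*Flank test.* Suppose $D(\ell)\ge\lambda m/16$, and write $H=H_\ell$. Let $\delta(x)=1-H(x-\ell)/H(x-2\ell)$ where $x\ge4\ell$ and the denominator is positive. Let $\delta(x)=0$ for other $x>0$. Let $\psi$ be the odd extension of $\delta/4$, and decide by the sign of $\sum_j\psi(X_j)$.

For $\theta\in[2\ell,6\ell]$ and $x\ge4\ell$, we have $F(x-\theta)\ge H(x-2\ell)$ and $F(x+\theta)\le H(x-\ell)$. Also,
$$e^{-\psi}-1+(1-\delta)(e^\psi-1)\le2\psi^2-\delta\psi=-\delta^2/8.$$
By (8), the error probability is at most
$$\exp\Big(-\tfrac18\int_{4\ell}^\infty H(x-2\ell)\delta(x)^2dx\Big)\le e^{-D(\ell)/16}.$$
The other hypothesis is symmetric.

*Cluster test.* Suppose instead that $V=\sum_{k<m}S_\ell(r_k)\ge\lambda m/16$, where $r_k=2^{-k}\ell$. Put
$$N_k=N(r_k),\qquad\nu_k=2r_kb_\ell,\qquad M_k=N_k-\nu_k,\qquad\beta_k=M_k/N_k.$$
Then $V=\sum\beta_kM_k\ge\sum\beta_k^2\nu_k$.

Let $Z_k(u)$ count the reports in $[u-r_k,u+r_k]$, and set $T(u)=\sum_k\beta_k(Z_k(u)-\nu_k)$. Answer "right" if $T(u)\ge V/16$ for some $u\in[2\ell,6\ell]\cap2^{-m}\ell\mathbb Z$.

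Under "left", the intensity of reports in every window is at most $b_\ell$. Put $\psi=\sum_k\beta_k\mathbf 1_{[u-r_k,u+r_k]}$. On the part of window $i$ outside the smaller windows,
$$e^{s\psi}-1\le\sum_{k\le i}(e^{s\beta_k}-1)e^{s(i-k)}.$$
For $0<s\le1/4$ we have $e^s/\sqrt2<0.91$. So (8) and Young's convolution inequality give
$$\log\mathbb Ee^{sT(u)}\le\frac{b_\ell}2\int(e^{s\psi}-1)^2\le Cs^2\sum_k\beta_k^2\nu_k\le Cs^2V.$$
The error probability is therefore at most $2^{m+3}e^{-cV}$.

For "right", use one event $\Omega$ common to all the tests: for every $r$, each of $[\theta-r,\theta]$ and $[\theta,\theta+r]$ contains at least $N(r)/4-\lambda/512$ reports. If $\Omega$ fails, then for some integer $i\ge\lambda/256-1$, a one-sided interval with expected count $i$ contains at most $i/2$ reports. Chernoff's bound gives $\mathbb P(\Omega^c)\le Ce^{-c\lambda}$.

Take a grid point $u$ within $2^{-m}\ell$ of $\theta$. Its $k$th window contains one of the two one-sided intervals of length $r_k$ and lies within $2\ell$ of $\theta$. Thus $\nu_k+M_k/2\le\mathbb EZ_k(u)\le N_k$.

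Split the indices into two groups.

- If $N_k>8\nu_k$, then on $\Omega$ we have $Z_k(u)-\nu_k\ge M_k/8-\lambda/512$. The total loss from the second term is at most $V/32$.
- The remaining indices contribute a sum with mean at least $\frac12\sum\beta_kM_k$, taken over those indices. By (8), its lower tail is sub-Gaussian with variance parameter at most $8\sum_{k,l}\beta_k\beta_l\nu_{\max(k,l)}\le CV$. It falls $V/32$ below its mean with probability at most $e^{-cV}$.

Outside these exceptional events, $T(u)\ge V/16$.

*The estimator.* Call $u$ consistent if, for all $j\ge0$ and all $g\in\ell_j\mathbb Z$ with $2\ell_j<|u-g|<6\ell_j$, the test at $(g,\ell_j)$ points toward $u$.

Two points at a distance in $(5\ell_j,10\ell_j]$ lie on opposite sides of some $g$ that is relevant to both. The consistent set is therefore closed and has diameter at most $5\ell_0$. Output its least point, or $0$ if it is empty.

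At most eight tests per scale concern $\theta$. Hence $\theta$ is inconsistent with probability at most
$$\mathbb P(\Omega^c)+C\sum_{j\ge0}e^{-c\lambda(j+1)}\le Ce^{-c\lambda}.$$
Lemma 1(ii) gives $5\ell_0=8r_F(\lambda)\le r_F(C\lambda)$. Rescaling $\lambda$ proves (a). ∎

### 4.3. Converse

Suppose $I(L)\le\lambda\le1$, and let $\theta$ be uniform on $[-L/4,L/4]$. We show that every estimator, even one given $A$, satisfies
$$\mathbb P(|\hat\theta-\theta|\le\eta L)\le C(\lambda^{1/6}+\eta^{1/4})\qquad(\eta>0).\tag{10}$$

*Step 1: wide workers can be frozen.* Put $\ell=L/4$. Call a worker wide if $A_i>3\ell$, and narrow otherwise. The wide workers form a crowd with pooled density $H_\ell$, and Lemma 1(iii) gives $D(\ell)\le6\lambda$.

For this crowd and $2t\le\ell$, only $\rho\ge2\ell$ contributes to $\Gamma(t)$. Using (6) with $\tau=2\ell$ and $\beta=\lambda^{1/3}/\ell$ gives $\Gamma(t)\le C\lambda^{1/3}$. Given $A$, the wide and narrow reports are independent. By (2), we may therefore recenter all wide reports at $0$, at a total variation cost of $C\lambda^{1/6}$.

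Now reveal $A$ and all wide reports with their labels, except those in $[-L,L]$ from workers with $A_i>3L$. The revealed information is independent of $\theta$.

Given it, what remains is a shuffle of $Z$ independent uniform points on $[-L,L]$ and the $q$ narrow reports, which also lie in $[-L,L]$. Unconditionally, $Z$ is a sum of independent Bernoulli variables with mean $2Lb_L$.

*Step 2: the realized cluster is faint.* Put $r_k=2^{-k}L$, $\nu_k=2r_kb_L$ and $\phi(M,\nu)=M^2/(M+\nu)$. Define
$$\hat M_k=\sum_{i\text{ narrow}}\min(1,r_k/A_i),\qquad M_k=\mathbb E\hat M_k,\qquad s_k=\phi(M_k,\nu_k).$$
Since $M_k\le N(r_k)-\nu_k$, we have $\sum_{k<m}s_k\le\lambda m$ for every $m$. Also, $\operatorname{Var}\hat M_k\le M_k\le s_k+\sqrt{s_k\nu_k}$. We claim that
$$\mathbb E\sup_m\frac1m\sum_{k<m}\phi(\hat M_k,\nu_k)\le C\sqrt\lambda.\tag{11}$$
Let $k_*$ be the first $k\ge0$ with $\nu_k<1$.

For $k<k_*$, considering whether $\hat M_k\le2M_k$ gives
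$$\phi(\hat M_k,\nu_k)\le4s_k+4(\hat M_k-M_k)^2/\nu_k.$$
The last term has mean at most $C(k+1)\sqrt{\lambda/\nu_k}$. Use $1/m\le1/(k+1)$ and $\sum_{k<k_*}\nu_k^{-1/2}\le C$. These indices then contribute at most $C\sqrt\lambda$ to (11).

For $k\ge k_*$, use $\phi(\hat M_k,\nu_k)\le\hat M_k$. Since $\hat M_k$ is nonincreasing, their contribution to the supremum is at most
$$\frac1{k_*+1}\sum_{k=k_*}^{2k_*}\hat M_k.$$
This has mean at most $C\sqrt\lambda$, because $M_k\le s_k+\sqrt{s_k}$ in this range. This proves (11).

Let $\hat\nu_k=2^{-k}(Z+1)$. By (5), $Z+1\ge\lambda^{1/4}\nu_0$ except with probability $\lambda^{1/4}$. Together with (11), this shows that, except with probability $C\lambda^{1/4}$,
$$\sum_{k<m}\phi(\hat M_k,\hat\nu_k)\le m/10\qquad\text{for all }m.\tag{12}$$
Condition on revealed information satisfying (12).

*Step 3: a faint cluster cannot be located.* We use a second-moment argument [16]. Let $u_i$ be the uniform noise density of narrow worker $i$, and let $\hat F=\sum_iu_i$. Let $\mathbb E_0$ refer to $Z+q$ independent uniform points on $[-L,L]$.

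The likelihood ratio $\Lambda_\theta$ against this law is the average of $\prod_i2Lu_i(x_{\pi(i)}-\theta)$ over injections $\pi$. Two independent injections contain a prescribed matching of $s$ coincidences with probability at most $(Z+1)^{-s}$. Summing over matchings gives, with $v=\theta-\theta'\ne0$,
$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le\prod_{i\text{ narrow}}\Big(1+\frac{2L\,(u_i*\hat F)(v)}{Z+1}\Big).$$

Let $m$ be the least integer with $r_m\le|v|/2$. Let $k(i)$ be the least $k$ with $r_k\le\max(A_i,r_m)$. By unimodality, $(u_i*\hat F)(v)$ is at most the average of $\hat F$ on $[-r_{k(i)},r_{k(i)}]$. The $i$th factor is thus at most $1+z_{k(i)}$, where $z_k=\hat M_k/\hat\nu_k$.

Since $z_{k+1}\le2z_k$,
$$\log(1+z_{k+1})-\log(1+z_k)\le z_k/(1+z_k).$$
At most $\hat M_k$ workers have $k(i)>k$, and none has $k(i)>m$. Moreover, $q=\hat M_0$, and (12) forces $z_0\le1/9$. Therefore
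$$\log\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le2\phi(\hat M_0,\hat\nu_0)+\sum_{k<m}\phi(\hat M_k,\hat\nu_k)\le0.3m.$$
As $2^m<4L/|v|$, we obtain $\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le2\sqrt{L/|v|}$.

Let $\mu$ denote the prior. The conditional success probability is $\mathbb E_0\int_{|\theta-\hat\theta|\le\eta L}\Lambda_\theta\,d\mu(\theta)$. By Cauchy–Schwarz, its square is at most
$$\iint_{|\theta-\theta'|\le2\eta L}\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\,d\mu\,d\mu\le C\sqrt\eta.$$
This proves (10).

Finally, if $\ell<r_F(\lambda)$, choose $\ell'\ge\ell$ with $I(\ell')\le\lambda$. Lemma 1(ii) gives $I(2^j\ell')\le C^j\lambda$. For small $\lambda$, apply (10) with $L=2^j\ell'$, $\eta=2^{-j}$ and $C^j\asymp\lambda^{-1/2}$. For other $\lambda$, part (b) is trivial. ∎

*Experts can hurt every estimator.* Take $n$ workers with density $\frac{15}{16}(1-x^2)_+^2$. Its square root is Lipschitz, so $\Delta(F,t)\le Cnt^2$. The converse holds on average over $A$, and hence for some fixed list of widths, all at most $1$. That uniform crowd has $\mathsf{err}\ge cn^{-1/2}$. With every width equal to $1$, the midrange achieves $O(1/n)$. Thus harm from improving workers, observed for linear estimators in [1], also affects optimal estimators and can change the rate.

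## 5. LARGE CROWDS

This section proves Theorem 2. Constants may now depend on $\kappa$, and $n$ is large.

### 5.1. The Local Scale

Let $a=1/(2\kappa^2)$. By (1), $F\ge F(0)/2$ on $[-a,a]$ and $F(0)\le\sqrt\kappa\,n$. Applying Cauchy–Schwarz to the identity $sb_s=\int_0^\infty(H_s(y)-H_s(y+s))\,dy$ gives
$$\Delta(F,s)\ge D(s)\ge s^2b_s^2/n.\tag{13}$$
Also, $\Delta(F,s)\le2sF(0)$. So the smallest positive root $\ell$ of $\Delta(F,\ell)=1$ satisfies $c/n\le\ell\le Cn^{-1/2}$.

**Lemma 2** *For fixed $M>0$ and $q\in\mathbb N$:*

*(i) Uniformly in $t\le M\ell$, $\Delta(F,t)=O(1)$ and $\Gamma(t)=o(1)$.*

*(ii) Uniformly in $t\le\ell/q$, $\Delta(F,t)\le1/q+o(1)$.*

*(iii) $r_F(\lambda)\le C\lambda\ell$ for $1\le\lambda\le cn^{1/5}$.*

*Proof.* Put $\tau=n^{-2/5}$.

(i) The first assertion follows from subadditivity of $\sqrt\Delta$. By (1), the range $|x-t|<\tau$ contributes to $\Gamma(t)$ at most
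$$C\int_0^\tau\frac{n(\rho+2t)}{1+cn\rho}\,d\rho\le C(\tau+t\log n)=o(1).$$
For the rest, use (6) with $\beta=n^{9/20}$.

(ii) By (1), $\int(\sqrt F-\sqrt{H_\tau})^2\le Cn\tau^3=o(1)$. Hence $\sqrt{\Delta(F,t)}=\sqrt{\Delta(H_\tau,t)}+o(1)$ uniformly in $t$. Apply monotonicity and (7) to $H_\tau$.

(iii) For $\ell\le s\le\tau$, the same facts give $D(s)\ge\Delta(H_\tau,s)\ge s/(4\ell)$. For $s>\tau$ with $b_s\ge F(0)/4$, (13) gives $D(s)\ge cn^{1/5}$. In the remaining case $3s>a$, so $N(s)-2sb_s\ge cn$ and $S_s(s)\ge cn$. ∎

### 5.2. Finitely Many Parameter Values

Restrict $\theta$ to a fixed finite set of multiples of $\ell$. We use Le Cam's criterion for a finite parameter set [17]: the distance between two sequences of experiments tends to zero if, under each parameter value, their vectors of likelihood ratios have the same limit law along every subsequence on which both converge.

Translate the true value to $0$. For each other value $s$, put
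$$R_s(x)=F(x-s)/F(x),\qquad\Pi_s=\prod_jR_s(X_j).$$
Apply Theorem 3 about the midpoint $s/2$, and discard $A$. By Lemma 2(i), the laws of the data at $0$ and $s$ are within $o(1)$ in total variation of two laws whose likelihood ratio is $\Pi_s$. Likelihood ratios are tight, so the true likelihood ratio equals $\Pi_s+o_P(1)$.

It remains to show that the asymptotic law of $(\Pi_s)_s$ depends only on $F$. Some report has $R_s>B$ with probability at most $\Delta(F,s)/(\sqrt B-1)^2$. We may therefore cap each $R_s$ at a fixed $B>1$ and let $B\to\infty$ at the end.

Fix exponents $\alpha_s\ge0$, omitting factors with exponent zero. Put
$$g=\prod_s\min(R_s,B)^{\alpha_s}-1,\qquad\psi_s(x)=\frac{F(x-s)-F(x)}{F(x-s)+F(x)}.$$
The corresponding mixed moment of the capped products is $\prod_i(1+z_i)$, where $z_i=\int p_ig$. Taylor expansion near $\psi=0$, and boundedness elsewhere, give
$$g=\sum_s2\alpha_s\psi_s+O\Big(\sum_s\psi_s^2\Big).$$

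The function $\psi_s$ is odd about $s/2$. With $t=|s|/2$, it follows that
$$\Big|\int p_i\psi_s\Big|+\int p_i\psi_s^2\le\int_0^\infty\left[\big(p_i(x-t)-p_i(x+t)\big)\frac{U(x)}{F(x-t)}+2p_i(x-t)\frac{U(x)^2}{F(x-t)^2}\right]dx.$$
Summed over $i$, the right side is at most $6\Delta(F,2t)=O(1)$. For each $i$, it is at most $C\Gamma(t)=o(1)$, because $p_i(\rho)\le\min\{F(\rho),1/(2\rho)\}$.

Thus $\sum_i|z_i|=O(1)$ and $\max_i|z_i|=o(1)$. The mixed moment is therefore $\exp(\int Fg)+o(1)$ for either crowd.

These moments are bounded for every choice of exponents, so they pass to weak limits. They also determine those limits. Indeed, for each subset of coordinates, they give the Laplace transform of the logarithms on the event that those coordinates are positive. Le Cam's criterion now applies.

### 5.3. The Whole Parameter Line

Fix integers $M$ and $q$. Section 5.2 supplies a kernel $T$ from $W_n$ to $W_n'$ with error $o(1)$ on the grid $(\ell/q)\mathbb Z\cap[-M\ell,M\ell]$. By (2) and Lemma 2, its error on all of $[-M\ell,M\ell]$ is at most $Cq^{-1/2}+o(1)$.

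We globalize $T$ by discretizing a preliminary estimate, a device due to Le Cam [17]. Given $\varepsilon>0$, Theorem 1(a) and Lemma 2(iii) provide a constant $R$ and an estimator $\tilde\theta$ within $R\ell$ of $\theta$ except with probability $\varepsilon$.

Draw a grid of spacing $M\ell$ with an independent uniform offset, and let $g(y)$ be its nearest point to $y$. Subtract $g(\tilde\theta)$ from the reports, apply $T$, and add $g(\tilde\theta)$ back.

Except with probability $\varepsilon+R/M$, we have $g(\tilde\theta)=g(\theta)$. Given the offset, $g(\theta)$ is a constant within $M\ell$ of $\theta$. The resulting kernel therefore has error at most
$$\varepsilon+R/M+Cq^{-1/2}+o(1)$$
uniformly over $\theta\in\mathbb R$. The first three terms can be made arbitrarily small. Exchanging the crowds proves the Le Cam equivalence.

### 5.4. Mean-Squared Error

Assume that all workers report and all noises are bounded by $\kappa$. For $1\le2^k\le cn^{1/5}$, Theorem 1(a) gives an interval of length $C2^k\ell$ that misses $\theta$ with probability at most $Ce^{-c2^k}$. List these intervals by increasing $k$, and append $[X_1-\kappa,X_1+\kappa]$.

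Let $\tilde\theta$ be a point in the intersection of the longest final segment of the list that has nonempty intersection. Its error is always at most $2\kappa$. It exceeds $C2^k\ell$ with probability at most $Ce^{-c2^k}$. Since $\ell\ge c/n$, the variables $(\tilde\theta-\theta)^2/\ell^2$ are uniformly integrable over $n$, $\theta$ and both crowds.

Transfer any estimator for $W_n$ to $W_n'$ through the kernel from $W_n'$ to $W_n$. Then clip it to $[\tilde\theta-R\ell,\tilde\theta+R\ell]$.

- If $|\tilde\theta-\theta|\le R\ell$, clipping cannot increase the error and bounds it by $2R\ell$.
- Otherwise, the clipped error is at most $2|\tilde\theta-\theta|$.

Let $n\to\infty$ and then $R\to\infty$, and repeat with the crowds exchanged. This shows that the two minimax MSEs differ by $o(\ell^2)$. Both are at least $c\ell^2$, by Theorem 1(b) and Lemmas 1(i) and 2(ii). Their ratio tends to one. ∎

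## 6. CONCLUSION

For independent symmetric unimodal workers, a payment allocation affects the minimax error at constant confidence only through the pooled density, up to constants in the crowd size. That density is a sum of one term per worker, so no permanent needs to be evaluated. Under (1), pooling is asymptotically exact for all decision problems with bounded loss. In the joint population model of [1], the optimal MSE is asymptotically that of an i.i.d. sample from the expert–amateur mixture.

The results assume that the pooled density is known, and Theorem 2 gives no rate of convergence. Finding that rate, and the weakest condition at the origin under which exact equivalence holds, remain open.
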